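\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sy}{\mathbb S}
\newcommand{\V}{\mathbb V}
\newcommand{\LL}{\mathbb L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Hotelling's Statistic]{A Sharp Expansion for Hotelling's Statistic for Distributions Not Carried by a Quadric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ observations from a centered distribution on $\R^d$, $d\ge2$, that has a finite moment of order $d+7$ and is not carried by a quadric. We show that the formal Edgeworth expansion for Hotelling's statistic holds uniformly with remainder $O(N^{-(d+1)/4+\eps})$. No continuity or Diophantine condition is needed. If the distribution is also a lattice distribution, we find the leading term of the remainder, which has exact order $N^{-(d+1)/4}$. Some discrete non-lattice distributions do worse than this, so that $\eps$ cannot be dropped.
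\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be i.i.d.\ random vectors in $\R^d$ with mean zero and identity covariance matrix, and let $Z_N=N^{-1/2}\sum_{i\le N}X_i$. How well the distribution function of $|Z_N|^2$ can be approximated by a smooth function depends on the arithmetic nature of $X$. Under Cram\'er's condition and moment conditions there are Edgeworth expansions of any length. With only a fourth moment, Esseen (1945) showed that the chi-square approximation has error $O(N^{-d/(d+1)})$. This was improved to $O(N^{-1})$ by Bentkus and G\"otze (1997) for $d\ge9$, and by G\"otze and Zaitsev (2014) for $d\ge5$. In no dimension can one pass the order $N^{-1}$, since lattice distributions can produce jumps of that size. For $d=2$ the expected bound $O(N^{-3/4+\eps})$ corresponds to Hardy's conjecture in the circle problem.

In statistics the covariance matrix has to be estimated, and $|Z_N|$ is replaced by
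\begin{equation}
W_N=\Big|\Big(\sum_{i=1}^NX_iX_i^T\Big)^{-1/2}\sum_{i=1}^NX_i\Big|,
\end{equation}
with $W_N=0$ if the matrix is singular. Hotelling's statistic is the increasing function $T^2=(N-1)W_N^2/(N-W_N^2)$ of $W_N$. Both are invariant under nonsingular linear maps, so the normalization of the covariance matrix costs nothing. The distribution function $F_N$ of $W_N$ has a formal Edgeworth expansion in powers of $N^{-1}$, of which we retain
\begin{equation}\label{Psi}
\Psi_N(w)=\int_{|x|\le w}\varphi_d(x)\Big(1+\sum_{1\le j\le (d+1)/4}N^{-j}Q_j(x)\Big)\,dx .
\end{equation}
Here $\varphi_d$ is the standard normal density on $\R^d$. The $Q_j$ are polynomials whose coefficients are smooth functions of moments of $X$; their construction is recalled in Section 2. We write $\varphi=\varphi_1$ and $\Delta_N=\sup_{w\ge0}|F_N(w)-\Psi_N(w)|$.

The first correction term was computed by Kano (1995) and Fujikoshi (1997). The standard justification of such expansions, see Chandra and Ghosh (1979), requires Cram\'er's condition for the vector
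\[
Y=(X,\;XX^T-I),
\]
and this excludes all discrete distributions. Some of these are admitted by Diophantine conditions such as that of Angst and Poly (2017). Berry--Esseen bounds for $T^2$ under moment conditions alone are given by Liu, Shao, Shi and Xu (2026).

Our starting point is an example of G\"otze and van Zwet (2021), who asked what becomes of Edgeworth expansions when a statistic is discrete without being a lattice variable. They took $d=1$ and $X$ uniform on three equally spaced points, and found an oscillatory term of order $N^{-1/2}$. It resembles the sawtooth function of the lattice case, but the random denominator damps its Fourier coefficients by Gaussian factors. For $d=1$ this changes the shape of the error and leaves its order alone. We shall see that for $d\ge2$ the same damping removes the barrier at $N^{-1}$.

Our only assumption is that, for some $\beta<\infty$,
\begin{equation}\label{cond}
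\E|X|^{d+7}\le\beta\qquad\text{and}\qquad \Cov(Y)\ge\beta^{-1}I .
\end{equation}
Given the moment, the second inequality holds for some $\beta$ exactly when $X$ is not carried by a quadric, that is, when no nonzero polynomial of degree at most two vanishes at $X$ almost surely.

\begin{theorem}
Let $d\ge2$ and $\eps>0$, and suppose that \eqref{cond} holds. Then for all $N$,
\[
\Delta_N\le C(d,\beta,\eps)\,N^{-(d+1)/4+\eps}.
\]
\end{theorem}

Under \eqref{cond}, the chi-square approximation for $T^2$ therefore has error $O(N^{-3/4+\eps})$ for $d=2$, which is the rate that Hardy's conjecture suggests for $|Z_N|$. The error is $O(N^{-1+\eps})$ for $d=3$ and $O(N^{-1})$ for $d\ge4$, and the expansion with $j$ correction terms has remainder $o(N^{-j})$ as soon as $d\ge4j$. Since the constant depends on the distribution only through $\beta$, the theorem also applies to the standardized empirical distribution. If $X$ satisfies \eqref{cond} and has all moments, it follows that the bootstrap estimates $F_N$ with uniform error $O_P(N^{-3/2}+N^{-(d+1)/4+\eps})$.

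To see that the exponent is the right one, suppose that $X\in a+\LL$, where $\LL$ is a lattice generated by the differences of the atoms of $X$. Let $\LL^*=\{\xi:\ip{\xi}{l}\in2\pi\Z\text{ for all }l\in\LL\}$. For a unit vector $u$ put
\[
\gamma(u)=\E\ip uX^3,\qquad \sigma^2(u)=\E\ip uX^4-1-\big|\E\ip uX^2X\big|^2 .
\]
As $\sigma^2(u)$ is the residual variance of $\ip uX^2$ after linear regression on $X$, \eqref{cond} gives $\sigma^2(u)\ge\beta^{-1}$. With $u=\xi/|\xi|$, define
\begin{equation}\label{Lam}
\begin{split}
\Lambda_N(w)={}&2\varphi(w)\,w^{\frac{d-1}2}\sum_{\xi\in\LL^*\setminus\{0\}}|\xi|^{-\frac{d+1}2}\,e^{-w^2|\xi|^2\sigma^2(u)/8}\\
&\times\cos\Big(w\sqrt N|\xi|-\frac{(d+1)\pi}4\Big)\cos\Big(N\ip\xi a-\frac{w^2|\xi|\gamma(u)}2\Big).
\end{split}
\end{equation}

\begin{theorem}
Let $d\ge2$ and let $X$ have a lattice distribution satisfying \eqref{cond}. There is a $\kappa=\kappa(d)>0$ such that, uniformly for $w\ge N^{-2/5}$,
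\begin{equation}\label{latt}
F_N(w)=\Psi_N(w)+N^{-(d+1)/4}\Lambda_N(w)+O\big(N^{-(d+1)/4-\kappa}\big).
\end{equation}
Moreover $\Delta_N=O(N^{-(d+1)/4})$, and for every nonempty open interval $I\subset(0,\infty)$,
\begin{equation}\label{low}
\liminf_{N\to\infty}\,N^{(d+1)/4}\sup_{w\in I}|F_N(w)-\Psi_N(w)|>0 .
\end{equation}
\end{theorem}

In the example of G\"otze and van Zwet we have $\xi=2\pi k\sqrt{2/3}$, $\gamma=0$ and $\sigma^2=1/2$, and \eqref{Lam} reproduces their damping factors $\exp(-\pi^2k^2w^2/6)$. One might expect lattice distributions to be the worst case. For $d\ge2$ they are not.

\begin{theorem}
For every $d\ge2$ there is a distribution with $(d+1)(d+2)/2$ atoms that satisfies \eqref{cond} and for which
\[
\limsup_{N\to\infty}N^{(d+1)/4}\Delta_N=\infty .
\]
\end{theorem}

We do not claim that the moment condition is minimal, and our results do not cover distributions on quadrics, such as those with a binary coordinate. Some condition of the latter kind is needed. Let $X$ be uniform on the vertices of a regular simplex, let $d+1$ divide $N$, and let $N_i=N/(d+1)+x_i$ be the counts. Apart from exponentially unlikely samples,
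\[
NW_N^2=N^2-N(d+1)^2\Big/\sum_iN_i^{-1}=(d+1)|x|^2+O(|x|^3/N).
\]
Hence the values of $NW_N^2$ below $cN^{2/3}$ lie within $1/4$ of integers. This forces $\Delta_N\ge cN^{-(d+4)/6}$, so the conclusion of Theorem 1.1 fails for this distribution if $d\ge6$.

In Section 2 we reduce Theorem 1.1 to counting the points of an arbitrary lattice near a cone of matrices of rank one. The count, which is the main step, is carried out in Section 3. It uses the method of height functions of Eskin, Margulis and Mozes (1998), a version of which also appears in G\"otze and Zaitsev (2014). The averaging inequality that the method requires here is obtained from leading monomials, a device familiar from the study of singularity exponents; see de Fernex, Ein and Musta\c t\u a (2004). Section 4 deals with the oscillatory term and contains the proofs of Theorems 1.2 and 1.3.

\section{Proof of Theorem 1.1}

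Let $\Sy_d$ be the space of symmetric $d\times d$ matrices with inner product $\operatorname{tr}(HU)$. The vector $Y$ lies in $\V=\R^d\times\Sy_d$, which has dimension $D=d(d+3)/2$, and we denote its characteristic function by $f$. Put
\[
n=d+1,\quad R=\sqrt N,\quad \rho=R^\eps,\quad \delta=R^{-n/2-1/4},\quad s=\lfloor(d+7)/2\rfloor .
\]
Then $\E|Y|^s$ is bounded and $R^{2-s}\le R^{-n/2-1/2}$. We may take $\eps$ small and $N$ large. Constants $c,C>0$ may depend on $d,\beta,\eps$. We write $x\preceq y$ if $|x|\le C\rho^{C'}y$ with $C'$ depending only on $d$. A quantity is \emph{negligible} if it is $O(R^{-l})$ for every $l$. It suffices to prove $\Delta_N\preceq R^{-n/2}$.

Let $(Z_N,U_N)=R^{-1}\sum Y_i$. The inequality of Fuk and Nagaev (1971) gives
\[
P\big(|(Z_N,U_N)|>\rho/2\big)\le CR^{2-s}.
\]
Therefore $F_N$ and $\Psi_N$ vary by $O(R^{2-s})$ on $[\rho,\infty)$. By the concentration inequality of Esseen (1966), $P(|Z_N|\le r)\le Cr^d$ for $r\ge1/R$. Since $4d/5\ge n/2+1/10$, it follows that
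\begin{equation}\label{small}
F_N(w)+|\Psi_N(w)|\le CR^{-n/2-1/10}\qquad\text{for }w\le R^{-4/5}.
\end{equation}
From now on we assume $\frac12R^{-4/5}\le w\le2\rho$.

Let $h$ be the convolution of the indicator of the unit ball in $\R^d$ with $\delta^{-d}\psi(x/\delta)$, where $\psi$ is a smooth radial probability density supported in that ball. Let $\chi:\Sy_d\to[0,1]$ be smooth, equal to $1$ for $|U|\le\frac12$ and to $0$ for $|U|\ge1$. Define
\[
G_w(z,U)=\chi(U/\rho)\,h(A^{-1/2}z/w),\qquad A=I+U/R ,
\]
and abbreviate $\E G_w(Z_N,U_N)$ to $\E G_w$. Then
\begin{equation}\label{sand}
\E G_{w/(1+\delta)}\le F_N(w)\le\E G_{w/(1-\delta)}+CR^{2-s},
\end{equation}
and with $\hat G_w(\theta)=\int G_w(y)e^{-i\ip\theta y}dy$,
\begin{equation}\label{inv}
\E G_w=(2\pi)^{-D}\int_\V\hat G_w(\theta)f(\theta/R)^N\,d\theta .
\end{equation}

We begin with the low frequencies. Let $p$ be the centered normal density with covariance $\Cov(Y)$, and let $p_N=p\,(1+\sum_{j=1}^{s-3}R^{-j}P_j)$ be the Edgeworth density for $(Z_N,U_N)$. The polynomial $P_j$ has the parity of $j$. For a small $c_0>0$ and $|\theta|\le c_0R$, the characteristic function of $p_N$ differs from $f(\theta/R)^N$ by at most $CR^{2-s}e^{-c|\theta|^2}$; see Bhattacharya and Ranga Rao (1986, Theorems 9.9 and 9.10). As $\hat G_w\preceq1$, this range contributes to \eqref{inv}, with an error $\preceq R^{2-s}$,
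\[
\int G_wp_N=\iint h(x/w)\chi(U/\rho)\,p_N(A^{1/2}x,U)\det A^{1/2}\,dx\,dU .
\]
Expand $p_N(A^{1/2}x,U)\det A^{1/2}$ in powers of $1/R$, with remainder at most $CR^{2-s}e^{-c|x|^2-c|U|^2}$. This function is unchanged when $x$, $U$ and $R$ all change sign, so the coefficient of $R^{-j}$ is $p(x,U)$ times a polynomial with the parity of $j$. We may drop $\chi$ at negligible cost. Integration over $U$ then yields $\varphi_d(x)$ times a polynomial of the same parity. The odd ones contribute nothing, and the one belonging to $R^{-2j}$ is by definition $Q_j$. Replacing $h$ by the indicator of the ball costs $O(\delta)$, as does the change from $w$ to $w/(1\pm\delta)$. Hence the low frequencies contribute $\Psi_N(w)$ with an error $\preceq\delta$.

For the remaining frequencies we have to locate $\hat G_w$. For $\theta=(\eta,H)$ write $u=\eta/|\eta|$ and $K=w|\eta|/(2R)$. Let $\Omega$ be the set of $\theta$ for which
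\begin{equation}\label{Om}
K\le R^{d/2},\qquad |H-buu^T|\le1\ \text{ for some $b$ with }\ \big||b|-K\big|\le K\rho/R .
\end{equation}

\begin{lemma}
The integral of $|\hat G_w|$ over $\V\setminus\Omega$ is negligible, and
\begin{equation}\label{Gb}
\hat G_w(\theta)\preceq w^d(1+RK)^{-n/2}(1+K/R)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The transform $\hat h$ is radial. By the asymptotic expansion of Bessel functions, $\hat h(r)=\sum_\pm a_\pm(r)e^{\pm ir}$, where for all $j,l$,
\begin{equation}\label{bes}
\begin{split}
|a_\pm^{(j)}(r)|&\le C_{j,l}(1+r)^{-n/2-j}(1+\delta r)^{-l},\qquad r\ge0,\\
a_\pm(r)&=(2\pi)^{(d-1)/2}e^{\mp i\pi n/4}r^{-n/2}\big(1+O(r^{-1}+\delta r)\big),\qquad r\ge1 .
\end{split}
\end{equation}
Integrating over $z$ first, we get
\begin{equation}\label{Gh}
\hat G_w(\theta)=w^d\int\chi(U/\rho)\det A^{1/2}\;\hat h\big(w|A^{1/2}\eta|\big)\,e^{-i\ip HU}dU .
\end{equation}
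Now $w|A^{1/2}\eta|=2RK\sqrt{1+y/R}$ depends on $U$ only through the coordinate $y=\ip{uu^T}U$. So \eqref{Gh} is a sum of two integrals with phases $\pm2RK\sqrt{1+y/R}-\ip HU$. The derivatives of order $j$ of their amplitudes are bounded by $C_{j,l}\,\rho^{-j}w^d(1+RK)^{-n/2}(1+\delta RK)^{-l}$. The second derivative of the phase in $y$ has exact order $K/R$, and van der Corput's second derivative estimate gives \eqref{Gb}.

Let $\vartheta$ be the distance from $H$ to the set of matrices $buu^T$ allowed in \eqref{Om}, and suppose $\vartheta\ge1$. If the component of $H$ orthogonal to $uu^T$ has length at least $\vartheta/2$, we integrate by parts in its direction, in which the phase is linear. Otherwise the $y$-derivative of the phase is at least $\vartheta/2+K\rho/(3R)$ in modulus, the derivatives of order $j\ge2$ are $O(KR^{1-j})$, and we integrate by parts in $y$. In both cases each step gains a factor $C/(\rho\vartheta)$. Finally, $\delta RK\ge R^{1/4}$ when $K>R^{d/2}$. As $l$ and the number of steps are arbitrary, the first assertion follows.
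\end{proof}

Next we bound $|f|^N$ by a mixture of periodic functions. The use of Jensen's inequality for this purpose is classical in the theory of concentration functions. Let $\mathbf Y$ be a $D\times D$ matrix whose rows are independent copies of $Y_1-Y_2$. Then $\E\det^2\mathbf Y=D!\det(2\Cov Y)\ge c$ and $\E\det^4\mathbf Y\le C$. By the Paley--Zygmund and Markov inequalities there is an event $\mathcal E$ of probability at least $c$ on which $\mathbf Y$ and $\mathbf Y^{-1}$ have norm at most $C$. On $\mathcal E$ let $\cP=2\pi\mathbf Y^{-1}\Z^D$. We have
\[
1-|f(\theta)|^2=D^{-1}\E\sum_{l=1}^D\big(1-\cos(\mathbf Y\theta)_l\big)\ge c\,\E\big[\dist(\theta,\cP)^2\mid\mathcal E\big],
\]
and hence
\begin{equation}\label{jen}
|f(\theta/R)|^N\le\E\big[\exp\{-c\dist(\theta,R\cP)^2\}\mid\mathcal E\big].
\end{equation}

Fix such a lattice $\cP$. Call $\lambda=(\xi,\Xi)\in\cP\setminus\{0\}$ \emph{resonant} if $R\lambda$ is within distance $\rho$ of $\Omega$, and put
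\[
K_\lambda=w|\xi|/2,\qquad m(\lambda)=w^d(RK_\lambda)^{-n/2}(1+K_\lambda/R)^{-1/2}.
\]
A resonant point satisfies
\begin{equation}\label{res}
R|\Xi|\le C(K_\lambda+\rho).
\end{equation}
As $|\lambda|\ge c$, this implies $|\xi|\ge c$, so that $\hat G_w\preceq m(\lambda)$ within distance $\rho$ of $R\lambda$. By Lemma 2.1 and \eqref{jen}, it remains to show that the sum of $m(\lambda)$ over the resonant points is $\preceq R^{-n/2}$, uniformly in $\cP$.

If $K_\lambda\le1$, then $|\Xi|\le C\rho/R$, and the vectors $\xi$ of such points are $c$-separated. Since $d>n/2$, they contribute at most
\begin{equation}\label{K1}
CR^{-n/2}w^{d-n/2}\sum_{c\le|\xi|\le2/w}|\xi|^{-n/2}\le CR^{-n/2}.
\end{equation}
For the other points we use the following result, which is proved in Section 3.

\begin{lemma}
Let $M,R,r\ge1$ and $2\le t_1\le t$, with $t_1t^{2/n}\le R$. Let $\Gamma$ be a lattice in $\V$ whose sublattices of rank $k$ have determinant at least $M^{-1}R^{(k-d)_+}$, for $1\le k\le D$. Then the number of points of $\Gamma$ within distance $r$ of the set
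\[
\big\{a(\zeta,\zeta\zeta^T):\ |a|\le t^2,\ \zeta\in\R^d,\ \big||\zeta|-1\big|\le1/t_1\big\}
\]
is at most $C(d,\eps)\,r^DM\,t^{d+2+\eps}/t_1$.
\end{lemma}

Take $\Gamma=\{(w\xi/2,R\Xi):(\xi,\Xi)\in\cP\}$. All sublattices of $\cP$ have determinant at least $c$, so the hypothesis on $\Gamma$ holds with $M=C\max(1,w^{-d})$, and $w^dM\preceq1$. The contraction $(\eta,H)\mapsto(w\eta/(2R),H)$ maps $R\cP$ onto $\Gamma$. It maps a point of $\Omega$ to within distance $1$ of
\[
(Ku,\,buu^T)=a(\zeta,\zeta\zeta^T),\qquad a=K^2/b,\quad\zeta=bu/K,
\]
and here $\big||\zeta|-1\big|\le\rho/R$.

Consider the resonant points with $T\le K_\lambda<2T$, where $1\le T\le2R^{d/2}$. We count them by Lemma 2.2, with $r=\rho+1$, $t=2\sqrt T$ and $t_1=\min(t,R^{1/2+1/(4n)})$. This is allowed because $\rho/R\le1/t_1$ and $t_1t^{2/n}\le CR^{1-1/(4n)}\le R$. We obtain
\begin{equation}\label{dy}
\begin{split}
\sum_{T\le K_\lambda<2T}m(\lambda)&\preceq R^{-n/2}(1+T/R)^{-1/2}\,t/t_1\\
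&\preceq R^{-n/2}\max\big\{(1+T/R)^{-1/2},\,R^{-1/(4n)}\big\}.
\end{split}
\end{equation}
There are $O(\log R)$ dyadic values of $T$. Together with \eqref{K1} and \eqref{sand}, this proves Theorem 1.1.

\section{Proof of Lemma 2.2}

In this section constants depend only on $d$ and $\eps$ unless we say otherwise. We first estimate how often a quadratic form from a given linear space is nearly singular at a point.

\begin{lemma}
Let $E$ be a subspace of codimension $k$ in the space of quadratic forms on $\R^l$. Put $\alpha=l$ if $k<l$, and $\alpha=l+1-2k/l$ if $k\ge l$. Given $E$ and $C_0,\eps>0$, there is a locally integrable function $\Phi:\R^l\to[0,\infty]$ such that for all $t\ge1$, all $v\in\R^l$ and all translates $E'$ of $E$,
\[
\vol\big\{q\in E':\ \|q\|\le C_0,\ |q(v)|\le C_0t^{-2},\ |\nabla q(v)|\le C_0t^{-1}\big\}\le t^{-\alpha+\eps}\,\Phi(v).
\]
\end{lemma}

\begin{proof}
Order the monomials lexicographically with $v_1>\dots>v_l$, and let $\mathcal I$ be the set of leading monomials of the nonzero elements of $E$. Exactly $k$ quadratic monomials are missing from $\mathcal I$. Galligo's theorem (Eisenbud (1995), Theorems 15.20 and 15.23) states that after a generic linear change of variables, $\mathcal I$ is closed under replacing a variable by one of smaller index. We make such a change.

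Let $m$ be the largest integer in $[0,l]$ such that $v_av_b\in\mathcal I$ whenever $a+b\le m+1$. We claim that $m\ge\alpha$. This is clear if $m=l$. Otherwise some $v_av_b$ with $a\le b$ and $a+b=m+2$ is missing. So are all $v_{a'}v_{b'}$ with $a\le a'\le b'$ and $b'\ge b$, and counting these gives
\begin{align*}
2k&\ge(l-b+1)(l+b-2a+2)\\
&=l(l+1-m)+(b-a)(l-1-m)+(a-1)(2b-a-2)\ \ge\ l(l+1-m).
\end{align*}
Hence $k\ge l$ and $m\ge l+1-2k/l$, as claimed. If $m=0$ there is nothing more to prove.

Let $\pi_1,\dots,\pi_m$ be the sequence $m,1,m-1,2,\dots$, and let $m'=2\lfloor m/2\rfloor$. If $m'\ge2$ we select the $m'-1$ monomials $\mu_i=v_{\pi_i}v_{\pi_{i+1}}$, $1\le i<m'$, and the $m'-1$ linear functionals
\[
q\mapsto q(v),\qquad q\mapsto\partial_{\pi_i}q(v),\quad 2\le i<m'.
\]
If $m$ is odd we also select the monomial $v_{\pi_m}^2$ and the functional $\partial_{\pi_m}q(v)$. Each selected monomial lies in $\mathcal I$, and we choose a form in $E$ of which it is the leading term. Let $P(v)$ be the determinant of the selected functionals applied to the chosen forms.

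To find the leading term of $P$, multiply each row $\partial_a$ by $v_a$. The operator $v_a\partial_a$ multiplies every monomial by a scalar. The resulting determinant is therefore the product of the selected monomials times the determinant of a numerical matrix, plus lower terms. A null vector $(y_i)$ of this matrix vanishes at the square monomial, if there is one. Its remaining entries satisfy $y_{i-1}+y_i=0$ and $\sum_{i<m'}y_i=0$, and they vanish because $m'-1$ is odd. So the matrix is nonsingular, and the leading monomial of $P$ is $v_1v_2\cdots v_m$.

Since the order is lexicographic, $P=v_1P_1+P_0$, where $P_0$ and $P_1$ do not involve $v_1$ and $P_1$ has leading monomial $v_2\cdots v_m$. For $0<x<1$, the integral of $|P|^{-x}$ over $v_1$ in a bounded interval is at most a constant times $|P_1|^{-x}$. By induction $|P|^{-x}$ is locally integrable.

Finally, integrate first over the coefficients of the chosen forms. The selected functionals are confined to intervals whose lengths have product $O(t^{-m})$. The volume in the lemma is thus at most a constant times $\min(1,t^{-m}/|P(v)|)\le t^{-mx}|P(v)|^{-x}$, and we take $x$ close to $1$.
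\end{proof}

Let $e_0,\dots,e_d$ be the standard basis of $\R^n$. For $\zeta\in\R^d$ and $t\ge1$ define
\[
g_{\zeta,t}(v_0,v')=(v_0/t,\ v'-v_0\zeta),\qquad(v_0,v')\in\R\times\R^d .
\]
These maps satisfy
\begin{equation}\label{coc}
g_{\zeta+\zeta'/t,\,tt'}=g_{\zeta',t'}\,g_{\zeta,t}.
\end{equation}
A matrix $g$ acts on $\Sy_n$ by $Q\mapsto gQg^T$. For a subspace $F$ of $\Sy_n$ we write $gF$ for the image, and $J(g,F)$ for the factor by which the action multiplies volume on $F$.

\begin{lemma}
Let $t$ be a power of $2$ and let $F$ be a subspace of $\Sy_n$.

\textup{(a)} We have
\[
\sum_{\zeta\in t^{-1}\Z^d\cap[0,1)^d}J(g_{\zeta,t},F)^{-1}\le C\,t^{\,n+1+2(\dim F-n)_+/n+\eps}.
\]

\textup{(b)} If $\dim F\le n$ and $e_de_d^T\in F$, the terms with $\zeta_d=0$ have sum at most $Ct^{\,n+\eps}$.
\end{lemma}

\begin{proof}
At first we let $C$ depend on $F$. The action of $g=g_{\zeta,t}$ on $\Sy_n$ has determinant $t^{-n-1}$. The Jacobian of a linear map on $F$ equals its determinant times the Jacobian of its inverse adjoint on $F^\perp$. Hence
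\[
J(g,F)^{-1}=c\,t^{n+1}\vol\{U\in F^\perp:\ |g^{-T}Ug^{-1}|\le1\}.
\]
Identify $U$ with the form $q(v)=v^TUv$. Since $g^{-1}e_0=t(1,\zeta)$ and $g^{-1}e_j=e_j$ for $j\ge1$, the condition on $U$ implies
\begin{equation}\label{three}
\|q\|\le C,\qquad|q(v)|\le Ct^{-2},\qquad|\nabla q(v)|\le Ct^{-1}
\end{equation}
at $v=(1,\zeta)$. With a larger $C$, this persists for $v=x(1,\zeta')$ with $1\le x\le2$ and $\zeta'\in\zeta+[0,1/t)^d$. These sets of vectors $v$ are disjoint and have volume at least $t^{-d}$. So the sum in (a) is at most $Ct^{2n}$ times the measure of the set of $(q,v)\in F^\perp\times\R^n$ with \eqref{three} and $1\le|v|\le C$. Lemma 3.1 with $l=n$ and $k=\dim F$ gives (a).

In the same way, the sum in (b) is at most $Ct^{2n-1}$ times the corresponding measure with $v$ in the hyperplane $v_d=0$. Every $q\in F^\perp$ now has the form $q'+v_d\ell$, with $q'$ quadratic and $\ell$ linear in the $d$ variables $v_0,\dots,v_{d-1}$. Among all such forms $F^\perp$ has codimension at most $d$. Condition \eqref{three} implies the same condition for $q'$, together with $|\ell(v)|\le C/t$. For fixed $\ell$, the form $q'$ ranges over a translate of $E=\{q\in F^\perp:\ell=0\}$.

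If $E$ has codimension less than $d$ among the forms in $d$ variables, Lemma 3.1 bounds the measure by $Ct^{-d+\eps}$. Otherwise the codimension is $d$, and $\ell$ ranges over all linear forms. Then Lemma 3.1 supplies a factor $t^{-d+1+\eps}$, and the condition on $\ell(v)$ a further factor $C/t$. In both cases (b) follows.

It remains to make $C$ independent of $F$. Fix $\dim F$. In either part the admissible $F$ form a compact set, which is invariant under the maps $g_{\zeta,t}$ that occur. Let $\Sigma(F,t)$ be the sum divided by the asserted power of $t$. Using what we have proved with $\eps/2$, we find for each $F$ a power $t_F\ge2$ of $2$ with $\Sigma(F,t_F)<1$. This condition is open in $F$, so the $t_F$ can be chosen below a common bound $t^*$. For $t>t^*$, \eqref{coc} gives
\[
\Sigma(F,t)\le\Sigma(F,t_F)\,\sup_{F'}\Sigma(F',t/t_F)\le\sup_{F'}\Sigma(F',t/t_F).
\]
By induction, $\Sigma$ never exceeds its supremum over $t\le t^*$, which is finite.
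\end{proof}

We shall use two facts about a lattice in a Euclidean space of dimension $l$; see Eskin, Margulis and Mozes (1998, Lemmas 3.1 and 5.6). Call a subspace $F$ rational if it is spanned by lattice points, and let $\det(F)$ be the determinant of the sublattice in $F$, with $\det(\{0\})=1$. Then for $r\ge1$ and rational $F,F'$,
\begin{gather}
\#\{\text{lattice points of norm}\le r\}\le C_l\,r^l\max_F\det(F)^{-1},\label{lip}\\
\det(F\cap F')\det(F+F')\le\det(F)\det(F').\label{sub}
\end{gather}

We now turn to Lemma 2.2 itself. Identify $(x,H)\in\V$ with $\left(\begin{smallmatrix}0&x^T\\x&H\end{smallmatrix}\right)\in\Sy_n$. Let $\tilde\Gamma=\Z e_0e_0^T+\Gamma$, and for a subspace $F$ of $\V$ let $\tilde F=\R e_0e_0^T+F$. Let $L$ be a large power of $2$, to be chosen in terms of $d$ and $\eps$; dependence of constants on $L$ will be shown. Put $j_1=\lfloor\log_Lt_1\rfloor$ and $j_2=\lfloor\log_Lt\rfloor$. If $j_2=0$, the lemma follows from \eqref{lip}.

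For $1\le j\le j_2$ let $\mathcal Z_j$ be the set of $\zeta\in L^{-j}\Z^d$ whose cube $\zeta+[0,L^{-j})^d$ meets the shell $\big||\zeta'|-1\big|\le1/t_1$. For large $L$ these points satisfy $\frac14\le|\zeta|\le2$. The \emph{children} of $\zeta\in\mathcal Z_j$ are the points of $\mathcal Z_{j+1}$ in its cube. For a $\Gamma$-rational $F\subset\V$, let $\det_{\zeta,j}(F)$ be the determinant of $\tilde\Gamma\cap\tilde F$ in the norm $|gQg^T|$, where $g=g_{\zeta,L^j}$. Put
\[
B_j(k)=ML^{j(d+2)}\times\begin{cases}L^{-\min(j,j_1)},&0\le k\le d,\\ (L^{2j/n}/R)^{k-d},&d<k\le D.\end{cases}
\]
Because $t_1t^{2/n}\le R$, the ratios $B_j(k+1)/B_j(k)$ are at most $1$ and nonincreasing in $k$. In particular $B_j$ is log-concave. With a constant $\Theta>1$ and $k=\dim F$, define
\[
\nu_{\zeta,j}(F)=\frac{\Theta^{-k(D-k)}}{B_j(k)\det_{\zeta,j}(F)},\qquad \nu^*_{\zeta,j}=\max_F\nu_{\zeta,j}(F).
\]
We claim that for every $F$, with $C$ independent of $L$ and $\Theta$,
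\begin{equation}\label{step}
\sum_{\zeta^+\text{ child of }\zeta}\nu_{\zeta^+,j+1}(F)\le CL^\eps\,\nu_{\zeta,j}(F).
\end{equation}
If $k>d$ or $j\ge j_1$, then $B_{j+1}(k)/B_j(k)=L^{d+2+2(k-d)_+/n}$. In this case \eqref{step} follows from \eqref{coc} and Lemma 3.2(a), applied to the $(k+1)$-dimensional space $g_{\zeta,L^j}\tilde F$.

Now let $k\le d$ and $j<j_1$, so that $B_{j+1}(k)/B_j(k)=L^n$. Put $\tau=L^j\ge L$. The point $\zeta$ is within $C/\tau$ of a unit vector, which after a rotation of $\R^d$ we may take to be $e_d$. The children lie within $C/(\tau L)$ of the unit sphere, and hence of its tangent plane at $e_d$. So each child is within $C/(\tau L)$ of a point $e_d+\zeta'/\tau$ with
\[
\zeta'\in L^{-1}\Z^d,\qquad\zeta'_d=0,\qquad|\zeta'|\le C,
\]
and each $\zeta'$ is used at most $C$ times. By \eqref{coc}, these displacements of parent and children change determinants by bounded factors. We therefore have to show that
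\[
\sum_{\zeta'}J(g_{\zeta',L},F_1)^{-1}\le CL^{n+\eps},\qquad F_1=g_{e_d,\tau}\tilde F .
\]
The space $F_1$ contains $xx^T$ for $x=e_0/\tau-e_d$. The map $Sv=v+v_de_0/\tau$ sends $x$ to $-e_d$, so $SF_1$ contains $e_de_d^T$. For $g=g_{\zeta',L}$ we have $gS^{\pm1}g^{-1}v=v\pm v_d\,ge_0/\tau$. Thus $S^{\pm1}$ and $gS^{\pm1}g^{-1}$ are bounded, and $J(g,F_1)$ is comparable to $J(g,SF_1)$. We now apply Lemma 3.2(b) on each of the boundedly many unit cubes that contain points $\zeta'$, using \eqref{coc} to translate them to the origin. This proves \eqref{step}.

To pass from a single subspace to the maximum, note that by \eqref{sub} and the log-concavity of $B_j$, two distinct rational subspaces of equal dimension satisfy
\[
\nu_{\zeta,j}(F)\,\nu_{\zeta,j}(F')\le\Theta^{-2}\,\nu_{\zeta,j}(F\cap F')\,\nu_{\zeta,j}(F+F')\le(\nu^*_{\zeta,j}/\Theta)^2 .
\]
Hence at most $D+1$ subspaces have $\nu_{\zeta,j}(F)>\nu^*_{\zeta,j}/\Theta$. Choose $\Theta=\Theta(d,L)$ so large that passing to a child multiplies every $\nu(F)$ by a factor strictly between $\Theta^{-1/2}$ and $\Theta^{1/2}$. Then for every child the maximum is attained at one of these subspaces, and \eqref{step} yields
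\[
\sum_{\zeta\in\mathcal Z_{j+1}}\nu^*_{\zeta,j+1}\le(D+1)CL^\eps\sum_{\zeta\in\mathcal Z_j}\nu^*_{\zeta,j}\le L^{2\eps}\sum_{\zeta\in\mathcal Z_j}\nu^*_{\zeta,j}
\]
once $L$ is large enough. For $j=1$ the sum is at most $C(L)$ by the hypothesis on $\Gamma$. For $j=j_2$ it is therefore at most $C(L)t^{2\eps}$.

Finally, let a point of $\Gamma$ be within distance $r$ of $a(\zeta',\zeta'\zeta'^T)$, with $\zeta'$ in the cube of $\zeta\in\mathcal Z_{j_2}$. After adding $ae_0e_0^T$ it is within $Cr$ of $avv^T$, where $v=(1,\zeta')$. For $g=g_{\zeta,L^{j_2}}$ we have $\|g\|\le C$ and $|gv|\le CL/t$. So the point has norm at most $C(L)r$ in the quotient of the norm $|gQg^T|$ by $\R e_0e_0^T$. Since $|ge_0|$ is of exact order $1$, the determinant of $\Gamma\cap F$ in this quotient norm is comparable to $\det_{\zeta,j_2}(F)$. By \eqref{lip}, there are at most $C(L)r^DB_{j_2}(0)\,\nu^*_{\zeta,j_2}$ such points. As $B_{j_2}(0)\le LMt^{d+2}/t_1$, summation over $\zeta$ proves Lemma 2.2, with $2\eps$ in place of $\eps$.

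\section{The oscillatory term}

Suppose that $\cP=\{\theta:|f(\theta)|=1\}$ is a lattice of full rank in $\V$. Under \eqref{cond} this is the case if $X$ has exactly $D+1$ atoms. It is also the case if $X$ is a lattice vector, because then $Y$ lies in a nonsingular affine image of $\Z^D$. Constants may now depend on the distribution. We have $f(\lambda+\theta)=f(\lambda)f(\theta)$ for $\lambda\in\cP$, and by periodicity $|f(\theta)|\le\exp\{-c\dist(\theta,\cP)^2\}$. The argument of Section 2 applies with this one lattice and gives
\begin{equation}\label{sumI}
\begin{gathered}
\E G_w-\Psi_N(w)-\sum_{\lambda\in\cP\setminus\{0\}}I_\lambda(w)\preceq\delta,\\
I_\lambda(w)=\frac{f(\lambda)^N}{(2\pi)^D}\int_{|\theta|\le\rho}\hat G_w(R\lambda+\theta)f(\theta/R)^Nd\theta .
\end{gathered}
\end{equation}
The sum of $|I_\lambda|$ over the non-resonant points is negligible, and $I_\lambda\preceq m(\lambda)$ for the resonant ones.

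We evaluate $I_\lambda$ for $\lambda=(\xi,\Xi)$ with $c\le|\xi|\le\rho^2/w$. Let $u=\xi/|\xi|$ and $V(\xi)=\xi\xi^T/(2|\xi|)$. For $|\eta|,|U|\le\rho$,
\[
w\big|A^{1/2}(R\xi+\eta)\big|=wR|\xi|+w\ip u\eta+w\ip{V(\xi)}U+O(\rho^4/R),
\]
and $cR^{1/5}\le wR|\xi|\le\rho^2R$. Insert this and \eqref{bes} in \eqref{Gh}, and replace $f(\theta/R)^N$ by the characteristic function of $p$. By Fourier inversion the integral over $\theta$ produces $p(\mp wu,U)$. If $(Z,U)$ denotes a normal vector with density $p$, the result is
\begin{equation}\label{Il}
R^{n/2}I_\lambda(w)-\sum_\pm c^\pm_\lambda(w)\,e^{\pm iwR|\xi|}\preceq R^{-1/5}w^{(d-1)/2}|\xi|^{-n/2},
\end{equation}
where
\begin{equation}\label{cl}
c^\pm_\lambda(w)=f(\lambda)^Ne^{\mp i\pi n/4}\,\frac{\varphi(w)w^{(d-1)/2}}{|\xi|^{n/2}}\;\E\big[e^{i\ip{\pm wV(\xi)-R\Xi}U}\mid Z=\mp wu\big].
\end{equation}

\begin{proof}[Proof of Theorem 1.2]
The points of $\cP$ with $\Xi=0$ are the $(\xi,0)$ with $\xi\in\LL^*$, and $f(\xi,0)=e^{i\ip\xi a}$. By \eqref{Om}, such a point can only be resonant if $|\xi|\le\rho^2/w$. Given $Z=\mp wu$, the variable $u^TUu$ is normal with mean $\mp w\gamma(u)$ and variance $\sigma^2(u)$. So the expectation in \eqref{cl} equals
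\[
\exp\{-iw^2|\xi|\gamma(u)/2-w^2|\xi|^2\sigma^2(u)/8\}.
\]
We sum \eqref{Il} over $0<|\xi|\le\rho^2/w$, bound the errors as in \eqref{K1}, and pair $\xi$ with $-\xi$. The terms of \eqref{Lam} with larger $|\xi|$ are negligible. Hence the points with $\Xi=0$ contribute $R^{-n/2}\Lambda_N(w)$ to \eqref{sumI}, with an error $\preceq R^{-n/2-1/5}$.

Since $\LL^*$ has rank $d$, the second components $\Xi$ of the points of $\cP$ form a lattice in $\Sy_d$. By \eqref{res}, a resonant point with $\Xi\ne0$ thus has $K_\lambda\ge cR$. By \eqref{dy}, those with $K_\lambda\ge R^{1+1/D}$ contribute an amount $\preceq R^{-n/2}(R^{-1/(2D)}+R^{-1/(4n)})$.

For the others there are $O(R^{(D-d)/D})$ possible values of $\Xi$. Each of these determines $bu$ in \eqref{Om} up to sign and an error $O(\rho)$. It therefore confines $w\xi$ to two balls of radius $C\rho R^{1/D}$. The number of these points is thus $\preceq Rw^{-d}$, and each has $m(\lambda)\le Cw^dR^{-n}$. Their total contribution is $\preceq R^{-d}\le R^{-n/2-1/2}$.

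For each $j\ge0$ the sum $w^{(d-1)/2}\sum_\xi|\xi|^{-n/2}(w|\xi|)^je^{-cw^2|\xi|^2}$ is bounded in $w$. Hence $|\Lambda_N(w)|\le C$ and $|w\Lambda_N'(w)|\le CR$, so that replacing $w$ by $w/(1\pm\delta)$ changes $\Lambda_N$ by $O(R^{-3/4})$. Now \eqref{sand}, with $\eps$ small enough, gives \eqref{latt} for $R^{-4/5}\le w\le\rho$. It extends to $w\ge\rho$, where $\Lambda_N$ is negligible. With \eqref{small} we also get $\Delta_N=O(R^{-n/2})$.

To prove \eqref{low}, collect the terms of \eqref{Lam} with $|\xi|=r$:
\[
\Lambda_N(w)=2\varphi(w)w^{(d-1)/2}\sum_{r>0}r^{-n/2}\,C_r(w,Na)\cos(wRr-\pi n/4).
\]
Here $C_r(w,b)$ is entire in $w$, continuous in $b\in\R^d/\LL$, and $C_r(0,b)=\sum_{|\xi|=r}\cos\ip\xi b$. Suppose that $\sup_I|\Lambda_N|\to0$ along a subsequence. We may assume that $Na\to b$ modulo $\LL$. Multiply by $e^{-iwRr}$ and by a test function supported in $I$, and integrate. The Riemann--Lebesgue lemma shows that $C_r(\cdot,b)$ vanishes on $I$, and hence identically. As this holds for every $r$,
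\[
\sum_{\xi\in\LL^*}e^{-x|\xi|^2}\cos\ip\xi b=1\qquad\text{for all }x>0 .
\]
By Poisson's formula the left side equals $c\,x^{-d/2}\sum_{l\in\LL}e^{-|b+l|^2/(4x)}$, which tends to $0$ or to $\infty$ as $x\to0$. This contradiction proves \eqref{low}.
\end{proof}

Formula \eqref{cl} shows that a second component $\Xi$ of order $1/R$ can undo the damping. This is the source of Theorem 1.3.

\begin{proof}[Proof of Theorem 1.3]
Let $\mathcal O$ be the space of systems of $D+1$ points not on a quadric, with positive probabilities. We regard each as a distribution, to be standardized by an affine map. Then $Y$ takes $D+1$ affinely independent values, $\cP$ depends smoothly on the element of $\mathcal O$, and the constants in \eqref{sumI} and \eqref{Il} are locally uniform.

Call an element of $\mathcal O$ \emph{special} if it is a lattice distribution for which the lengths of pairwise non-proportional vectors of $\LL^*$ are linearly independent over $\mathbb Q$. Special elements are dense. Indeed, fix rational atoms. Before standardization the lengths are $(\xi^T\Sigma\xi)^{1/2}$, where $\Sigma$ is the covariance matrix and $\xi$ runs over a fixed lattice. The map from the probabilities to $\Sigma$ is a submersion, because the atoms are not on a quadric. A nontrivial linear relation between the lengths cannot hold identically in $\Sigma$, since on a generic line the square roots have distinct branch points. So almost every choice of probabilities is special.

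Fix a standardized special $X$ and a basis $\xi_1,\dots,\xi_d$ of $\LL^*$. Let the linear map $H:\R^d\to\Sy_d$ be the differential of $V$ at $\xi_1$. Let $\mathcal S$ be the set of $\xi=\sum m_i\xi_i$ with integers $m_i$ such that
\[
m_1\ge m_2^2+\dots+m_d^2,\qquad\gcd(m_1,m_2)=1,\qquad m_1\ge C_1,
\]
where $C_1$ is large. These vectors are pairwise non-proportional. Since $V$ is homogeneous of degree one, Taylor's formula gives $|V(\xi)-H(\xi)|\le C$ on $\mathcal S$. For large $T$, at least $cT^{n/2}$ of them have $T<m_1\le2T$, and hence
\begin{equation}\label{div}
\sum_{\xi\in\mathcal S}|\xi|^{-n/2}=\infty .
\end{equation}

Define a quadratic map $Q:\R^d\to\R^d$ by $\ip\xi{Q(x)}=x^TH(\xi)x$. For large $N$ let $X'$ be the solution near $X$ of $X'+Q(X')/R=X$, and let $X^{(N)}$ be its standardization. Then $\ip\xi{X'}+X'^TH(\xi)X'/R$ is constant modulo $2\pi$ for $\xi\in\LL^*$. So for each fixed $\xi\in\LL^*$, the lattice $\cP$ of $X^{(N)}$ contains a point
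\[
\lambda(\xi)=\big(\xi+O(R^{-1}),\ H(\xi)/R+O(R^{-2})\big).
\]
This lattice converges to that of $X$. By \eqref{res}, for large $N$ every resonant point whose first component lies in a given bounded set is one of the $\lambda(\xi)$.

Let $F_N$ and $\Psi_N$ now refer to $X^{(N)}$. For a smooth probability density $\phi$ supported in $(\frac12,2)$ and a fixed real $\omega$, put
\[
b_N(\omega)=R^{n/2}\int\big(F_N(w)-\Psi_N(w)\big)\phi(w)e^{-iR\omega w}dw .
\]
We may use \eqref{sumI} here, since $\int|F_N(w)-\E G_w|\phi(w)dw=O(\delta)$. The points whose first component is longer than $2|\omega|+1$ contribute a negligible amount. This follows by integration by parts in $w$ in \eqref{Gh}, because only polynomially many of them are resonant for some $w\in[\frac12,2]$. To the finitely many others we apply \eqref{Il}. We find that $b_N(\omega)\to0$ unless $|\omega|$ is the length of a nonzero vector of $\LL^*$. For $\omega=|\xi|$ only $\lambda(\xi)$ and $\lambda(-\xi)=-\lambda(\xi)$ remain, and
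\[
b_N(|\xi|)=\int\big(c^+_{\lambda(\xi)}(w)+c^+_{\lambda(-\xi)}(w)\big)e^{iwx_N}\phi(w)\,dw+o(1),
\]
with a bounded real sequence $x_N$ depending on $\xi$.

Let $\xi\in\mathcal S$ and $w=1$. In \eqref{cl}, a nondegenerate normal characteristic function is evaluated at $V(\xi)-H(\xi)+o(1)$ for $\lambda(\xi)$, and at $V(\xi)+H(\xi)+o(1)$ for $\lambda(-\xi)$. Its modulus is at least $c$ in the first case and at most $e^{-c|\xi|^2}$ in the second. For fixed $\xi$, the factor multiplying $\phi$ has a derivative that is bounded uniformly in $N$. Given a finite set $\mathcal S'\subset\mathcal S$, we can therefore concentrate $\phi$ so close to $1$ that
\[
|b_N(|\xi|)|\ge c|\xi|^{-n/2}\qquad\text{for all $\xi\in\mathcal S'$ and all large $N$,}
\]
with $c$ independent of $\mathcal S'$. Consider the Riesz product
\[
\Pi_N(w)=\prod_{\xi\in\mathcal S'}\Big(1+\cos\big(R|\xi|w+\arg b_N(|\xi|)\big)\Big)\ge0 .
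\]
As $X$ is special, a signed sum of two or more of these lengths is not, in modulus, the length of any vector of $\LL^*$. Hence $\int\phi\,\Pi_N\to1$ and
\[
R^{n/2}\int(F_N-\Psi_N)\,\phi\,\Pi_N=\sum_{\xi\in\mathcal S'}|b_N(|\xi|)|+o(1).
\]
Since $\mathcal S'$ is arbitrary, \eqref{div} shows that $R^{n/2}\Delta_N\to\infty$ along the sequence $X^{(N)}$.

For fixed $N$, the value of $W_N$ on a sample containing every atom is a continuous function on $\mathcal O$, and the other samples have exponentially small probability. Also $\Psi_N(w)$ is jointly continuous in $w$ and the element of $\mathcal O$. So for large $N$, $\Delta_N$ retains at least half its value on a neighborhood of $X^{(N)}$. Since $X^{(N)}$ tends to $X$ and special elements are dense, for every $l$ the set where $R^{n/2}\Delta_N>l$ for some $N\ge l$ contains a dense open subset of $\mathcal O$. By Baire's theorem these sets have a common point, which proves the theorem.
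\end{proof}

\end{document}
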